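# A short proof of consistency for spectral bound estimators in gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient algorithm for $Ax=y$, with $A$ symmetric positive-definite, can estimate the extreme eigenvalues $m$ and $M$ of $A$ from its own gradients and take its inverse step-sizes in the estimated interval. We give a short, self-contained proof of the consistency theorems of Pronzato, Zhigljavsky and Bukina for these estimators. The initial gradient is assumed to have components in both extreme eigenspaces. The normalized inverse step-sizes are assumed to have a symmetric limiting distribution whose support reaches $\pm1$ and which satisfies a logarithmic potential inequality. Two cases are treated: (i) $M$ is estimated from moments of order at least two; (ii) only first moments are used and the driving sequence is i.i.d. Both follow from one moment identity, without random walks or martingales. In case (ii) there is exactly one exceptional initialization, for which the published statement fails. The method also covers first-moment estimators with golden-ratio steps, for two of the three step-size rules, and gives the asymptotic rate of convergence in case (i) when the driving sequence stays away from $\pm1$.

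## 1 Introduction and motivation

The mean of a probability measure on $[m,M]$ lies between $m$ and $M$, so the smallest and largest means observed along a sequence of such measures estimate the interval from inside. A gradient algorithm for $Ax=y$ supplies such a sequence. Its gradients $g_k=Ax_k-y$ satisfy

$$g_{k+1}=g_k-Ag_k/\beta_k,\qquad k=0,1,2,\dots,\tag{1}$$

where $1/\beta_k$ is the step-size, and each $g_k$ defines a measure on the spectrum of $A$ with mean $(Ag_k,g_k)/(g_k,g_k)$. This representation goes back to Akaike [1].

Estimating $m$ and $M$ is useful because arcsine-distributed $\beta_k$ in $[m,M]$ give the worst-case asymptotic rate of conjugate gradients; see [4], and [2] for an extension beyond quadratic functions. The algorithms of [4, 6] replace $[m,M]$ by its current estimate. The steps then depend on the estimates and the estimates on the steps, and the estimated interval could conceivably stall before it reaches $[m,M]$.

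Pronzato, Zhigljavsky and Bukina [5, Th. 2 and 3] give conditions for consistency. Their proof uses a symmetry lemma for the limiting errors, a theorem from [4] on attraction to measures supported at $m$ and $M$, and a perturbed two-point recursion with error terms. For first-moment estimators it also uses the oscillation of a random walk and a martingale central limit theorem, in order to show that the lower estimate is updated infinitely often. We know of no other proof. The recent analysis in [3] of oscillation between the extreme eigenspaces concerns a different iteration.

We keep two ideas from this work: the masses of eigenvalues are compared through a logarithmic potential [4], and a stalled interval is tested by a step with $\beta_k$ near its upper end [5]. The simplification comes from the quadratic $q(\lambda)=(\lambda-a)(\lambda-b)$, where $[a,b]$ is the limit of the estimated intervals. If $[a,b]\neq[m,M]$, then $q$ is a positive constant on the support of every limiting measure, and the test becomes the exact identity (8) below. No symmetry lemma, rate of attraction or information on update times is needed. Apart from the convergence of empirical distributions, randomness serves only to produce two large values of $\beta_k$ in succession. No result of [4, 5] is assumed.

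Sections 2 and 3 give the setting and the consistency theorems, and Sect. 4 gives the rate of convergence. All proofs are in Sect. 5, starting with that of the main result, Theorem 1.

## 2 Probability measures generated by the gradient iterations

Let $A\in\mathbb R^{n\times n}$ be symmetric positive-definite, with spectrum $\Lambda$ and extreme eigenvalues $0<m<M$. Write $\Pi_\lambda$ for the orthogonal projection onto the eigenspace of $\lambda$, and set

$$\nu_k(\lambda)=\|\Pi_\lambda g_k\|^2/\|g_k\|^2,\qquad\lambda\in\Lambda .$$

As in [5], we assume throughout that $\nu_0(m)>0$ and $\nu_0(M)>0$. An eigenspace absent from $g_0$ is never seen by the algorithm. By (1),

$$\nu_{k+1}(\lambda)=\frac{(\lambda-\beta_k)^2\,\nu_k(\lambda)}{\int(t-\beta_k)^2\,d\nu_k(t)} .\tag{2}$$

For a probability measure $\nu$ on $\Lambda$, put $\mu_i(\nu)=\int\lambda^i\,d\nu$. If $\nu$ charges both $m$ and $M$, then

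$$m<\mu_1(\nu)<\frac{\mu_2(\nu)}{\mu_1(\nu)}<\frac{\mu_3(\nu)}{\mu_2(\nu)}<\dots<M.\tag{3}$$

Indeed, each ratio is the mean of a measure charging both endpoints, and consecutive ratios are ordered by the Cauchy–Schwarz inequality.

## 3 Estimation of the extreme eigenvalues of $A$

### 3.1 Estimators and step-size rules

Fix an integer $i\ge1$ and define

$$\widehat m_k=\min_{j\le k}\mu_1(\nu_j),\qquad \widehat M_k=\max_{j\le k}\frac{\mu_i(\nu_j)}{\mu_{i-1}(\nu_j)} .$$

Iterations $k=0,1$ are either both steepest descent (SD) steps, $\beta_k=\mu_1(\nu_k)$, or both minimum residue (MR) steps, $\beta_k=\mu_2(\nu_k)/\mu_1(\nu_k)$. For $k\ge2$,

$$\beta_k=\frac{\widehat M_k+\widehat m_k}{2}+s_k\,\frac{\widehat M_k-\widehat m_k}{2},\tag{4}$$

where $\{s_k\}$ is obtained from a driving sequence $\{\alpha_k\}$ in $[-1,1]$ by one of the rules (15)–(17) of [5]:

- **(R1)** $s_k=\alpha_k$;
- **(R2)** $s_{2j}=\alpha_j$ and $s_{2j+1}=-\alpha_j$;
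- **(R3)** $s_{2j}=|\alpha_j|$ and $s_{2j+1}=-|\alpha_j|$.

By induction from (2)–(4), every $\beta_k$ lies in $(m,M)$ and every $\nu_k$ charges $m$ and $M$. In particular, $g_k$ never vanishes.

### 3.2 Consistency of the estimators

We use the following conditions.

- **(H1)** The empirical distributions of $\{\alpha_k\}$ converge weakly to a distribution $F$ that is symmetric about zero.
- **(H2)** $\int\log(u-t)^2\,dF(t)\le\int\log(1-t)^2\,dF(t)$ for all $u\in(-1,1)$.
- **(H3)** The point $1$ belongs to the support of $F$.

Call the initialization *balanced* if the first two steps are SD steps and $\nu_0$ is symmetric about $(m+M)/2$.

**Theorem 1.**

*(a) Let $i\ge2$ and assume (H1)–(H3). Under each of (R1), (R2) and (R3), $\widehat m_k\to m$ and $\widehat M_k\to M$.*

*(b) Let $i=1$, and let the $\alpha_k$ be i.i.d. with a symmetric distribution $F$ satisfying (H2) and (H3). Under (R1) or (R2), $\widehat m_k\to m$ and $\widehat M_k\to M$ almost surely, unless the initialization is balanced. If it is balanced, then $\widehat m_k=\widehat M_k=(m+M)/2$ for all $k$.*

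The proof is in Sect. 5. It shows that, if the estimates stall at $[a,b]$, a step with $\beta_k\to b$ must in the limit start at mean $b$ and end at mean $a$. For $i\ge2$ the mean cannot reach $b$, since $\mu_2/\mu_1$ would then exceed $b$. For $i=1$ two such steps cannot be consecutive unless $a=b$.

**Remark 1.** Part (a) contains Th. 3 of [5]. Since an i.i.d. sequence with symmetric law satisfies (H1) almost surely, it also contains Th. 2 of [5] for $i\ge2$. Part (b) gives the remaining case $i=1$ of that theorem, which is stated there for (R1). The balanced case is not excluded in [5], but it must be: for $A=\operatorname{diag}(1,3)$, $g_0=(1,1)^\top$ and an SD start, both first-moment estimators equal $2$ forever.

**Remark 2.** In [5] the inequality in (H2) is required to be strict. Allowing equality admits the arcsine distribution on $[-1,1]$, for which the left-hand side is constant in $u\in[-1,1]$. For this classical fact see, e.g., [2, Lemma 2.2].

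For $i=1$ and deterministic sequences, consistency under (R1) and (R2) is suggested in [5] on the basis of simulations. Our argument confirms it for the low-discrepancy sequence used there.

**Theorem 2.** *Let $i=1$ and $\alpha_k=\cos(\pi u_k)$, where $u_k=(k+1)\varphi \bmod 1$ and $\varphi=(1+\sqrt5)/2$. Under (R1) or (R2), if the initialization is not balanced, then $\widehat m_k\to m$ and $\widehat M_k\to M$.*

## 4 Asymptotic rate of convergence

Let $R_k=\|g_k\|^2/\|g_0\|^2$. When the $\alpha_k$ stay away from $\pm1$, condition (H3) fails, but the same test bounds the limiting error. This gives Th. 5 of [5], without the $O(\delta^2)$ term in its upper bound.

**Theorem 3.** *Let $i\ge2$ and $0<\delta<1$, and assume (H1) and (H2). Suppose that $|\alpha_k|\le1-\delta$ for all $k$ and that $1-\delta$ belongs to the support of $F$. Under each of (R1)–(R3), there is an $\epsilon$ with*

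$$\frac{\delta}{2}(M-m)\le\epsilon\le\frac{\delta}{2}\sqrt M\,(\sqrt M+\sqrt m)$$

*such that*

$$\lim_{k\to\infty}\frac1k\log R_k=\int\log\frac{(t-m)^2}{t^2}\,dF_\beta(t)=\int\log\frac{(M-t)(t-m)}{t\,(M+m-t)}\,dF_\beta(t).$$

*Here $F_\beta$ is the image of $F$ under the increasing affine map from $[-1+\delta,1-\delta]$ onto $[m+\epsilon,M-\epsilon]$.*

## 5 Proofs

The estimators are monotone and bounded. Write

$$a=\lim\widehat m_k,\qquad b=\lim\widehat M_k,\qquad c=\frac{a+b}2,\qquad h=\frac{b-a}2 .$$

By (3), every $\nu_k$, and hence every limit point $\nu$ of $\{\nu_k\}$, satisfies

$$a\le\mu_1(\nu)\le b,\qquad\text{and also}\quad\mu_2(\nu)\le b\,\mu_1(\nu)\ \text{ if } i\ge2.\tag{5}$$

Set

$$q(\lambda)=(\lambda-a)(\lambda-b)=(\lambda-c)^2-h^2,\qquad D=\max_{\Lambda}q .$$

The maximum can be attained only at $m$ or $M$. Since $q(m)\ge(a-m)^2$ and $q(M)\ge(M-b)^2$, we have $D\ge0$, and consistency is equivalent to $D=0$.

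### Proof of Theorem 1

In case (b) we work on the almost sure event where (H1) holds. Suppose that $D>0$.

*(i) Every limit point of $\{\nu_k\}$ is supported on $\{q=D\}$.*

By symmetry of $F$, the sequence $\{s_k\}$ has asymptotic distribution $F$ under all three rules. Also $\beta_k-(c+hs_k)\to0$. Hence, for every real $\lambda$,

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\log(\lambda-\beta_j)^2\le V(\lambda):=\int\log(\lambda-c-ht)^2\,dF(t).\tag{6}$$

To see this, bound $\log x^2$ by the continuous function $\log(x^2+\eta)$, let $k\to\infty$, and then let $\eta\downarrow0$ by monotone convergence. If $\inf_j|\lambda-\beta_j|>0$, no regularization is needed and the averages converge to the finite value $V(\lambda)$.

Averaging over $t$ and $-t$ gives

$$V(\lambda)=\int\log\big|\,q(\lambda)+h^2(1-t^2)\,\big|\,dF(t).\tag{7}$$

Choose $\lambda_*\in\{m,M\}$ with $q(\lambda_*)=D$. If $0\le q(\lambda)<D$, then $V(\lambda)<V(\lambda_*)$ by (7). In particular, $V(b)<V(\lambda_*)$. If $q(\lambda)<0$, then $\lambda=c+hu$ with $h>0$ and $|u|<1$, and (H2) gives $V(\lambda)\le V(b)<V(\lambda_*)$.

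The $\beta_j$ stay away from $\lambda_*$, because they lie in $(m,M)$ and, for $j\ge2$, in $[a,b]\not\ni\lambda_*$. Thus, for $\lambda\in\Lambda$ with $q(\lambda)<D$, (2) and (6) give

$$\nu_k(\lambda)\le\frac{\nu_k(\lambda)}{\nu_k(\lambda_*)}=\frac{\nu_0(\lambda)}{\nu_0(\lambda_*)}\prod_{j<k}\frac{(\lambda-\beta_j)^2}{(\lambda_*-\beta_j)^2}\longrightarrow0 .$$

*(ii) If $s_k\to1$ and $\nu_k\to\nu$ along a subsequence, then $\nu_{k+1}$ converges along it to a measure $\nu'$, and $\mu_1(\nu)=b$, $\mu_1(\nu')=a$.*

Since $q(b)=0<D$, step (i) shows that $Z=\int(\lambda-b)^2d\nu$ is positive. Along the subsequence $\beta_k\to b$, so by (2), $\nu_{k+1}\to\nu'=(\lambda-b)^2\nu/Z$. As $q=D$ on the support of $\nu$,

$$Z\,[\mu_1(\nu')-a]=\int(\lambda-a)(\lambda-b)^2\,d\nu=D\,[\mu_1(\nu)-b].\tag{8}$$

By (5), the left side is nonnegative and the right side is nonpositive. Both therefore vanish.

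*(iii) Conclusion.*

Let $i\ge2$. By (H3) and the finiteness of $\Lambda$, a subsequence as in (ii) exists. Then $\mu_1(\nu)=b$, and (5) gives $Z=\mu_2(\nu)-b^2\le0$. This contradiction proves (a).

In case (b), consider the pairs $(s_{2j},s_{2j+1})=(\alpha_{2j},\alpha_{2j+1})$ under (R1), or $(s_{4j+1},s_{4j+2})=(-\alpha_{2j},\alpha_{2j+1})$ under (R2). They are i.i.d., and $(1,1)$ belongs to the support of their law. Almost surely, then, there is a subsequence along which $s_k\to1$, $s_{k+1}\to1$ and $\nu_k$ converges. Applying (ii) at the indices $k$ gives $\mu_1(\nu')=a$. Applying it at the indices $k+1$ gives $\mu_1(\nu')=b$. Hence $a=b$, and it remains only to identify this degenerate case.

*(iv) For $i=1$ and any $\{s_k\}$, $a=b$ if and only if the initialization is balanced.*

For a balanced initialization, induction in (2) and (4) shows that every $\nu_k$ is symmetric and that $\beta_k=\widehat m_k=\widehat M_k=(m+M)/2$.

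Conversely, let $a=b=c$. Every $\nu_k$ has mean $c$, and $\beta_k=c$ for $k\ge k_0$, where $k_0=0$ for an SD start and $k_0=2$ for an MR start. By (2), $\int(\lambda-c)^{2j+1}d\nu_{k_0}=0$ for all $j\ge0$. The finitely supported measure $\nu_{k_0}$ thus has the same moments as its reflection about $c$, and so equals it. In particular, $c=(m+M)/2$. For an SD start, this says that the initialization is balanced.

For an MR start, $\beta_1>c$ by (3). The symmetry of $\nu_2$ reads

$$(c+t-\beta_1)^2\,\nu_1(c+t)=(c-t-\beta_1)^2\,\nu_1(c-t),\qquad t>0.$$

Hence $\nu_1(c+t)\ge\nu_1(c-t)$, strictly for $t=M-c$. This contradicts $\mu_1(\nu_1)=c$. ∎

The other two proofs use the following consequence of step (i), which needs only (H1) and (H2). If $D>0$, a limit point $\nu$ is supported outside $[a,b]$ and has its mean in $[a,b]$, so it is not a point mass. Its support is therefore exactly $\{m,M\}$, and $q(m)=q(M)$. Thus

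$$c=(m+M)/2,\tag{9}$$

which also holds when $D=0$.

### Proof of Theorem 2

Since $\varphi$ is irrational, $\{u_k\}$ is uniformly distributed in $[0,1]$. So $F$ is the arcsine distribution, and (H1) and (H2) hold. Suppose that $D>0$, and put $H=(M-m)/2$. By (iv) and (9), $0<h<H$. The function

$$w(t)=\log\frac{H+ht}{H-ht}$$

is odd and strictly increasing on $[-1,1]$.

Following [5], consider $\ell_k=\log[\nu_k(M)/\nu_k(m)]$. For a measure on $\{m,M\}$ with mean $c+ht$, this log-ratio equals $w(t)$. By (i) and (5), therefore, $\limsup|\ell_k|\le w(1)$. Moreover, (2) gives $\ell_{k+1}-\ell_k=-2w(s_k)+o(1)$. For each fixed $p$, it follows that

$$\limsup_{k\to\infty}|w(s_k)+\dots+w(s_{k+p})|\le w(1).\tag{10}$$

Along a subsequence with $u_j\to0$, we have $(\alpha_j,\alpha_{j+1},\alpha_{j+2})\to(1,-\xi,\zeta)$, where $\xi=\cos[\pi(2-\varphi)]$ and $\zeta=\cos[\pi(2\varphi-3)]$. Since $0<2\varphi-3<2-\varphi<1/2$, we have $0<\xi<\zeta$.

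Under (R1), this contradicts (10), because $w(1)-w(\xi)+w(\zeta)>w(1)$. Under (R2), $(s_{2j+1},s_{2j+2})\to(-1,-\xi)$, which contradicts (10) because $w(1)+w(\xi)>w(1)$. ∎

### Proof of Theorem 3

Put $L=M-m$. By (9), $e:=a-m=M-b=L/2-h$. Define

$$\epsilon=e+\delta h=L/2-(1-\delta)h .$$

Since $\beta_k-(c+hs_k)\to0$, the sequence $\{\beta_k\}$ has asymptotic distribution $F_\beta$, and all its limit points lie in $[m+\epsilon,M-\epsilon]$. As $h\le L/2$, we have $\epsilon\ge\delta L/2$. If $D=0$, equality holds and both bounds on $\epsilon$ follow.

If $D>0$, take a subsequence along which $s_k\to1-\delta$ and $\nu_k\to\nu$. Then $\beta_k\to M-\epsilon$, and (2) and (5) give

$$\int(\lambda-a)(\lambda-M+\epsilon)^2\,d\nu\ge0,\qquad\int\lambda(b-\lambda)\,d\nu\ge0 .$$

Since $\nu$ has support $\{m,M\}$, these inequalities read

$$e(L-\epsilon)^2\,\nu(m)\le(L-e)\,\epsilon^2\,\nu(M),\qquad Me\,\nu(M)\le m(L-e)\,\nu(m).$$

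Multiplying them and taking square roots gives $e(L-\epsilon)\le\sqrt{m/M}\,\epsilon(L-e)$. Therefore

$$\big(1-\sqrt{m/M}\big)\,\epsilon(L-e)\le\epsilon(L-e)-e(L-\epsilon)=L\delta h\le\tfrac12L\delta(L-e),$$

which is the upper bound on $\epsilon$.

Finally, by (1),

$$R_k=\sum_{\lambda\in\Lambda}\nu_0(\lambda)\prod_{j<k}\frac{(\lambda-\beta_j)^2}{\beta_j^2}.$$

By (7), (9) and (H2), $V(\lambda)\le V(m)$ on $\Lambda$. The $\beta_j$ stay away from $0$ and $m$, so at these two points the averages in (6) converge to $V$. Bounding each term of the finite sum from above by (6), and the sum from below by its term at $m$, we obtain $k^{-1}\log R_k\to V(m)-V(0)$. This is the first integral in the theorem. The second equals it because $F_\beta$ is symmetric about $(m+M)/2$. ∎
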